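# Depth Breaks Benign Overfitting in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In sufficiently high dimension, linear classifiers that interpolate a Gaussian mixture generalize equally well under cross-entropy and square loss. For scalar outputs, adding linear layers preserves this benign overfitting. We settle the remaining case, deep linear networks with many classes and cross-entropy loss, for global optima under weight decay. Both depth and the loss turn out to matter. With $K$ classes, the signal-to-noise ratio needed for benign overfitting is $2\log K$ at depths one and two, and at every depth under square loss. Under cross-entropy it is $K$, up to logarithmic factors, at every fixed depth of at least three. It is of order $K^3$ from logarithmic depth onward. Below these thresholds, every maximum-margin network has test accuracy tending to zero, even where a local optimum of the same problem has accuracy tending to one. Over a polynomial range of signal-to-noise ratios, the failure holds for every strength of weight decay, and it also occurs in ReLU networks with linear input layers.

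## 1 Introduction

Overparameterized models can fit their training data exactly and still predict well, a phenomenon known as benign overfitting [1]. For linear classifiers the choice of loss has little effect on it. In high dimension, the maximum-margin classifier selected by cross-entropy (CE) agrees with the minimum-norm interpolator selected by square loss [2]. Wang, Muthukumar and Thrampoulidis [3] proved this equivalence for multiclass Gaussian mixtures and deduced benign overfitting for both losses.

Depth has appeared equally harmless. Chatterji and Long [4] showed, for scalar regression, that deep linear networks can overfit benignly when shallow ones do. In binary classification, deep linear networks converge to the shallow maximum-margin direction [5].

These results leave open the combination used in practice: several layers, many classes, and CE with weight decay. Does such a network overfit benignly whenever a shallow one does? If not, how much more signal does it need? The methods of [2, 3] do not apply, because they identify the classifier in closed form. From three layers on, the margin problem is nonconvex and its solutions are unknown.

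We answer both questions for the global optima of deep linear networks in the Gaussian mixture model, without identifying these optima. Let $\rho^2$ be the effective signal-to-noise ratio (SNR) defined in Section 2, and let $n$ be the sample size. Our results are the following.

- At depth at most two, or under square loss at any depth, the threshold for benign overfitting is $\rho^2=2\log K$.
- At every depth of at least three, all maximum-margin networks have vanishing test accuracy when $\rho^2=o(K)$. At fixed depth this is sharp up to logarithmic factors.
- For a polynomial range of SNRs, no choice of weight decay repairs the failure.
- At depth at least $C\log n$, the threshold is $\rho^2\asymp K^3$, with no logarithmic gap.
- In a regime where all global optima fail, the shallow solution remains a local optimum and generalizes.
- The failure also occurs when several linear layers are followed by a ReLU network.

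### 1.1 Related work

**Benign overfitting:** The closest works are [3] and [4]. Wu and Sahai [6] give sharp results for shallow minimum-norm interpolation with many classes, in a different data model. Frei et al. [7] treat binary linear classifiers and two-layer leaky ReLU networks through the optimality conditions of the margin problem. We know of no earlier result that determines how the threshold depends on depth and the number of classes.

**Low-rank bias:** Weight decay on a deep linear network induces a Schatten quasi-norm penalty [11]. Súkeník et al. [8] showed that low-rank bias can make neural collapse suboptimal under square loss. Garrod and Keating [9] proved this for CE. They also observed that points on a circle give a rank-two matrix separating any number of classes, and that the collapsed solution remains a critical point with positive semidefinite Hessian. We use their circle construction in Theorem 5, and Theorem 6 is an analogue of their stability result for random data. Garrod, Keating and Thrampoulidis [10] relate the low-rank solutions to softmax codes. These works concern the geometry of the training features, whereas we study test error.

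## 2 Background

There are $K\ge 6$ classes with orthogonal means $\mu_1,\dots,\mu_K\in\mathbb R^d$ of common norm $\mu>0$. A point of class $y$ is $\mu_y+\xi$ with $\xi\sim N(0,I_d)$. The training set has $m$ independent points per class, so $n=Km$. We assume $d\ge256n$ throughout.

Let $X\in\mathbb R^{d\times n}$ hold the training inputs and $Y\in\{0,1\}^{K\times n}$ their one-hot labels. Let $P$ be the projector onto the span of the inputs, and put
$$S=I_K-\tfrac1K1_K1_K^T,\qquad A=YX^+ .$$
Thus $A$ is the minimum-norm interpolator. Define
$$b^2=\mu^2+\frac dm,\qquad \tau=\frac{\mu^2}{b^2},\qquad \rho^2=\tau^2b^2=\frac{\mu^4}{\mu^2+d/m}.$$
An empirical class mean has norm about $b$, and a fresh point of that class has a component of about $\rho$ along it. We call $\rho^2$ the SNR. When $\mu^2\le d/m$ it is of order $m\mu^4/d$, so thresholds for $\rho^2$ are also thresholds for the number of samples per class.

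The margin of $f:\mathbb R^d\to\mathbb R^K$ at $(x,y)$ is $f_y(x)-\max_{c\ne y}f_c(x)$. The test accuracy $\mathrm{Acc}(f)$ is the probability that the margin is positive at a fresh point with a uniform label.

A depth-$L$ linear network computes $x\mapsto Wx$, where $W=W_L\cdots W_1$ and all hidden widths are at least $K$. Training minimizes
$$\mathrm{CE}(W)+\lambda\sum_{l=1}^L\|W_l\|_F^2, \tag{1}$$
where CE is the average training cross-entropy.

**Definition 1: Maximum-margin network:** *A maximum-margin network is a global solution of*
$$\min\ \sum_{l}\|W_l\|_F^2\quad\text{subject to margin at least }1\text{ at every training point}. \tag{2}$$

As $\lambda\to0$, the normalized margin of the global minimizers of (1) tends to its maximum [12, Theorem 4.1]. Their limiting directions therefore solve (2) after rescaling. The square-loss counterpart of (2) has the constraint $WX=Y$.

**Conventions:** We write $\|W\|$ for the operator norm and $\|W\|_q=(\sum_i\sigma_i^q)^{1/q}$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The letter $C$ denotes absolute constants. Limits are taken as $K\to\infty$, with $m,d,\mu$ allowed to depend on $K$. All results hold on a single event for the training set, of probability at least $1-3e^{-n/2}$, given in Lemma 2.

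## 3 Test accuracy of deep networks

We first remove the individual layers from the problem. Proofs are collected in Appendix A.

**Lemma 1:** *Let $q=2/L$. The product $W$ of a solution of (2) minimizes $\|W\|_q$ under the margin constraints. The product of a global minimizer of (1) minimizes $\mathrm{CE}(W)+\lambda L\|W\|_q^q$. In both cases $W=SWP$. Under square loss, $W=A$ at every depth.*

### 3.1 Shallow networks and square loss

The first theorem is our baseline. Benign overfitting for $L=1$ and for $A$ is due to [3]. We need its exact dependence on $K$, and also the case $L=2$.

**Theorem 1:** *Let $d\ge K^5n$ and fix $\eta>0$. Let $W$ be $A$, or a maximum-margin network of depth $L\le2$.*

*(i) If $\rho^2\ge(2+\eta)\log K$, then $\mathrm{Acc}(W)\to1$.*

*(ii) If $\rho^2\le(2-\eta)\log K$, then $\mathrm{Acc}(W)\to0$.*

### 3.2 Three or more layers

**Theorem 2:** *For every $L\ge3$, every maximum-margin network satisfies*
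$$\mathrm{Acc}(W)\le C\left(\frac{\rho^2}{K}\right)^{1/6}+2K^{-3/8}.$$
*In particular, its test error tends to one if $\rho^2=o(K)$.*

The constant does not depend on depth or width. The training labels can be separated in $O(\log K)$ dimensions, and for $L\ge3$ this forces the optimum to have effective rank $O(\log K)$. A subspace of dimension $r$ keeps, on average, only a fraction $r/K$ of a class's signal energy. Identifying one of $K$ classes requires energy of order $\log K$, so $\rho^2$ must be of order $K$. The proof must also show that the small singular values cannot rescue the prediction.

The next theorem shows that this rate is correct.

**Theorem 3:** *Fix $L\ge3$ and let $d\ge K^5n$. If $\rho^2\ge K(\log K)^{3L}$, then every maximum-margin network has $\mathrm{Acc}(W)\to1$.*

A bound on $\|W\|_q$ alone does not suffice here, because a single unusually long row of $W$ could capture test points from many classes. We exclude long rows by showing that one more class can always be inserted at relative cost $\mathrm{polylog}(K)/K$. Deleting a long row would save more than this.

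One might hope to avoid the failure by tuning the regularization. In a polynomial range of SNRs this is impossible.

**Theorem 4:** *Fix $L\ge3$ and $0<a<\frac{L-2}{L-1}$. Let $d\ge Kn$ and $\rho^2\le K^a$. Then $\mathrm{Acc}(W)\to0$, uniformly over all $\lambda>0$ and all global minimizers of (1).*

### 3.3 Logarithmic depth

Further depth raises the threshold again.

**Theorem 5:** *There is an absolute constant $C$ such that, for $L\ge C\log n$, every maximum-margin network has rank two and satisfies*
$$\mathrm{Acc}(W)\le C\left(\frac{\rho^2}{K^3}\right)^{1/4}+\frac C{\sqrt K},\qquad 1-\mathrm{Acc}(W)\le C\left(\frac{K^3}{\rho^2}\right)^{1/4}.$$

The decision regions are now $K$ sectors of a plane. The signal in that plane has typical length $\rho/\sqrt K$, and it must resolve angles of order $1/K$.

### 3.4 A local optimum that generalizes

**Theorem 6:** *Let $m\mu^2\le d$ and $d\ge CKn^2$, for a sufficiently large absolute constant $C$. At every depth, each minimum-norm factorization of $SA$ is a local solution of (2).*

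For example, take $m=1$, $d=K^6$ and $\mu^2=K^{13/4}$, so that $\rho^2\sim\sqrt K$. The matrices $SA$ and $A$ make the same predictions. At depth three, problem (2) therefore has a local solution whose test error tends to zero, while every global solution has test error tending to one.

### 3.5 ReLU networks with linear input layers

As in [13], we now place linear layers in front of a nonlinear network. Let
$$f(x)=W_{\ell+h}\,\phi\big(\cdots W_{\ell+1}\,\phi(W_\ell\cdots W_1x)\big),$$
where $\phi$ is the ReLU and all hidden widths are at least $K$. Definition 1 applies unchanged.

**Theorem 7:** *Fix $\ell\ge5$, $h\ge1$ and $\eta>0$, and let $d\ge Kn$. If $(1+\rho^2)\,n^{2/(\ell-2)}\le K^{1-\eta}$, then every maximum-margin network of this form has $\mathrm{Acc}(f)\to0$.*

The example of Section 3.4 satisfies this condition for $\ell\ge7$.

## 4 Conclusion

For global optima under weight decay, deep multiclass networks need not overfit benignly when shallow ones do, and CE is not interchangeable with square loss. The SNR required under CE grows from $2\log K$ to nearly $K$ at the third layer, and to $K^3$ at logarithmic depth. Under square loss it does not change.

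**Future work:** A logarithmic factor separates Theorems 2 and 3. For depths that grow but stay below $C\log n$, we prove only the lower bound of Theorem 2. Networks with a ReLU after every layer also remain open.

**Limitations:** Our negative results concern global optima. They do not say which optimum gradient descent reaches, and Theorem 6 shows that this distinction matters. We treat balanced classes, orthogonal means and isotropic noise, and we have not optimized the conditions on $d$.

## A Proofs

Let $M=[\mu_1,\dots,\mu_K]$ and write $X=MY+\Xi$. The empirical class means $\bar x_y$ are the columns of $\bar X=XY^T/m$. Define
$$G=X^TX,\qquad G_0=\mu^2Y^TY+dI,\qquad E=PM-\tau\bar X,$$
$$\kappa=\|PM\|,\qquad \delta=8\sqrt{n/d}\le\tfrac12 .$$
We write $w_c$ for the rows of $W$. If $W=WP$, then
$$W(\mu_y+\xi)=\tau W\bar x_y+W(Ee_y+\xi). \tag{3}$$
Call a square matrix $Z$ *separating* if $Z_{yy}-Z_{cy}\ge1$ for all $c\ne y$. If $W$ satisfies the margin constraints, then $W\bar X$ is separating, by averaging within each class. Conversely, if $Z$ is separating, then $ZA$ satisfies the margin constraints, because $AX=Y$.

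### A.1 Proof of Lemma 1

When the widths are at least the rank of $W$, the minimum of $\sum_l\|W_l\|_F^2$ over factorizations of $W$ is $L\|W\|_q^q$ [11]. This gives the first two claims.

Replacing $W$ by $SWP$ preserves all logit differences on the training set and increases no singular value. If $SWP\ne W$, the Frobenius norm strictly decreases, and hence so does some singular value. Every minimizer therefore satisfies $W=SWP$.

Under square loss the same argument gives $W=WP=WXX^+=A$. ∎

### A.2 Auxiliary lemmas

**Lemma 2:** *With probability at least $1-3e^{-n/2}$, the following hold.*

*(i) $(1-\delta)G_0\preceq G\preceq(1+\delta)G_0$. In particular, $X$ has full column rank and $\|X\|^2\le2mb^2$.*

*(ii) The eigenvalues of $\bar X^T\bar X$ and of $(AA^T)^{-1}$ lie in $[(1-\delta)b^2,(1+\delta)b^2]$. In particular, $\|\bar X\|\le\sqrt2\,b$, $\|A\|\le\sqrt2/b$ and $\|A\|\|\bar X\|\le1+2\delta$.*

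*(iii) $\|E\|\le16\sqrt{\tau K}$ and $\kappa\le\sqrt{1+\delta}\,\rho+\|E\|$. Moreover, $\tau K\le\min\{K,\ \rho\sqrt{Kn/d}\}$.*

**Proof:** A standard Gaussian $p\times p'$ matrix with $p\ge p'$ has $\sigma_{\max}\le\sqrt p+\sqrt{p'}+t$ and $\sigma_{\min}\ge\sqrt p-\sqrt{p'}-t$, each except with probability $e^{-t^2/2}$ [14]. Apply this with $t=\sqrt n$ to $\Xi$ and to $H=M^T\Xi/\mu$. With the stated probability,
$$\|\Xi^T\Xi-dI\|\le5\sqrt{dn},\qquad \|H\|\le3\sqrt n .$$
We have $G-G_0=\mu(Y^TH+H^TY)+(\Xi^T\Xi-dI)$. For every $v$,
$$2\mu|\langle Yv,Hv\rangle|\le3\sqrt{n/d}\,\big(\mu^2\|Yv\|^2+d\|v\|^2\big).$$
These bounds give (i).

Since $G_0Y^T=mb^2Y^T$ and $YY^T=mI$, part (ii) follows from $\bar X^T\bar X=YGY^T/m^2$ and $AA^T=YG^{-1}Y^T$.

For (iii), direct expansion gives
$$X^TE=(1-\tau)\mu H^T-\frac{\tau\mu}{m}Y^THY^T-\frac\tau m(\Xi^T\Xi-dI)Y^T .$$
Multiplying on the left by $(X^+)^T$ recovers $E$. We have $\|X^+\|\le\sqrt{2/d}$, $(X^+)^TY^T=A^T$ and $m\mu^2/d=\tau/(1-\tau)$. The three resulting terms therefore have norms at most
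$$3\sqrt{2\tau(1-\tau)K},\qquad 3\sqrt{2\tau^3K},\qquad 5\tau\sqrt{2K}.$$
Their sum is at most $16\sqrt{\tau K}$. The bound on $\kappa$ is the triangle inequality. Finally, $\tau\le1$ and $\tau=\rho/b\le\rho\sqrt{m/d}$. ∎

The next lemma is the standard change-of-measure converse from channel coding.

**Lemma 3:** *(i) Let $\mathcal C_y$ be disjoint measurable sets indexed by some of the classes, and let $\|a_y\|\le\alpha$. For all $t>0$,*
$$\frac1K\sum_y\Pr(a_y+\xi\in\mathcal C_y)\le e^{-t^2/2}+\frac{e^{\alpha^2/2+t\alpha}}K .$$
*If $\alpha^2\le\frac14\log K$, the left side is at most $2K^{-3/8}$.*

*(ii) If $f(x)$ depends only on $\Pi x$, where $\Pi=\Pi P$ is an orthogonal projector of rank $r$, then*
$$\mathrm{Acc}(f)\le\frac{4r\kappa^2}{K\log K}+2K^{-3/8}.$$

**Proof:** At the point $a+\xi$, the density of $N(a,I)$ relative to $N(0,I)$ is $\exp(\|a\|^2/2+\langle a,\xi\rangle)$. The event $\langle a,\xi\rangle>t\alpha$ has probability at most $e^{-t^2/2}$. Hence
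$$\Pr(a_y+\xi\in\mathcal C_y)\le e^{-t^2/2}+e^{\alpha^2/2+t\alpha}\Pr(\xi\in\mathcal C_y).$$
Summing over $y$ proves the first claim, and $t=\sqrt{\log K}$ gives the second.

For (ii), note that $\sum_y\|\Pi\mu_y\|^2=\|\Pi PM\|_F^2\le r\kappa^2$. Discard the classes with $\|\Pi\mu_y\|^2>\frac14\log K$, and apply (i) to the rest with $a_y=\Pi\mu_y$. ∎

**Lemma 4:** *Let $0<q\le1$, let $Z=U\Sigma V^T\ne0$ be a compact singular value decomposition (SVD), and put $F=\|Z\|_q^q$. For any compatible matrices $J,J'$,*
$$\|JZJ'\|_q\le\|Z\|_q\,\frac{\|JU\Sigma^{q/2}\|_F\,\|\Sigma^{q/2}V^TJ'\|_F}{F}.$$

**Proof:** Write $JZJ'=(JU\Sigma^{q/2})\,\Sigma^{1-q}\,(\Sigma^{q/2}V^TJ')$. Hölder's inequality $\|BB'\|_p\le\|B\|_{p_1}\|B'\|_{p_2}$, with $1/p=1/p_1+1/p_2$, holds for all positive exponents (a consequence of [15, Theorem 3.3.14]). Apply it with exponents $2$, $q/(1-q)$ and $2$. The middle factor contributes $F^{(1-q)/q}=\|Z\|_q/F$. ∎

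**Lemma 5:** *Let $0<q\le1$ and $r_0=\lceil16\log K\rceil$. Let $\nu_k$ be the minimum of $\|Z\|_q$ over separating $k\times k$ matrices. Then $\nu_k\le2kr_0^{1/q-1}$ for $k\le K$. Consequently, a maximum-margin network of depth $L\ge2$ satisfies*
$$\|W\|_q\le\nu_K\|A\|\le\frac{3K}{b}\,r_0^{1/q-1}. \tag{4}$$

**Proof:** By Hoeffding's inequality, two independent random sign vectors of length $r_0$ have inner product above $r_0/2$ with probability at most $e^{-r_0/8}\le K^{-2}$. A union bound gives $R\in\{\pm1\}^{r_0\times k}$ whose distinct columns have inner products at most $r_0/2$.

The matrix $Z=(2/r_0)R^TR$ is separating and positive semidefinite, with trace $2k$ and rank at most $r_0$. Hence $\|Z\|_q\le 2k\,r_0^{1/q-1}$. ∎

Lower bounds on the nonzero entries of quasi-norm minimizers are familiar in sparse regression [16]. We need the following version for singular values.

**Lemma 6:** *Let $0<q<1$, and let $g$ be $\beta$-Lipschitz with $g(sz)=sg(z)$ for $s>0$. Suppose $W$ minimizes $\|W\|_q$ among the matrices for which $x\mapsto g(Wx)$ satisfies the margin constraints. Then*
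$$\mathrm{rank}(W)\le D^{q/(1-q)},\qquad\text{where } D=2\beta b\sqrt m\,\|W\|_q .$$

**Proof:** Let $t\|W\|_q$ be the smallest positive singular value. Deleting its singular component changes each training margin by at most $\sqrt2\,\beta\,t\|W\|_q\|X\|\le tD$.

If $tD<1$, dividing the new matrix by $1-tD$ restores feasibility. Optimality then gives $1-t^q\ge(1-tD)^q\ge1-tD$, so $t^q\le tD$. The last inequality also holds when $tD\ge1$. Therefore $\mathrm{rank}(W)\le t^{-q}\le D^{q/(1-q)}$. ∎

### A.3 Proof of Theorem 1

The assumption on $d$ gives $\delta K^2\to0$ and $\|E\|\le16\sqrt\rho/K$.

**Proof of (i).** Let $Q=\bar X(\bar X^T\bar X)^{-1/2}$, $\Pi=QQ^T$ and $Z=W\bar X$. We claim that
$$\|SZ-S\|\to0,\qquad \|bSW-SQ^T\|\to0. \tag{5}$$
We have $W\Pi=Z\bar X^+$ and $b\bar X^+=Q^T+O(\delta)$. It therefore suffices to prove the first limit and $b\|W(I-\Pi)\|\to0$.

If $W=A$, then $Z=I$. Also $A(I-\Pi)A^T=AA^T-(\bar X^T\bar X)^{-1}$ has norm $O(\delta/b^2)$. This proves the claim in that case.

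Now let $W$ be a maximum-margin network with $q\in\{1,2\}$. Comparison with $SA$ gives $\|W\|_q\le(K-1)^{1/q}\|A\|$. Since $Z=SZ$ has rank at most $K-1$,
$$\mathrm{tr}\,Z\le(K-1)^{1-1/q}\|Z\|_q\le(K-1)(1+2\delta).$$
Define the slacks $N_{cy}=Z_{yy}-Z_{cy}-1\ge0$ for $c\ne y$, and $N_{yy}=0$. The columns of $Z$ sum to zero, so
$$Z=S-SN,\qquad \sum_{c,y}N_{cy}=K\,(\mathrm{tr}\,Z-K+1)\le2\delta K^2 .$$
Thus $\|Z-S\|\to0$.

The same identity gives $\mathrm{tr}\,Z\ge K-1$, and hence $\|Z\|_q\ge(K-1)^{1/q}$. It follows that
$$\|W\Pi\|_q\ge\frac{\|Z\|_q}{\|\bar X\|}\ge\frac{\|W\|_q}{1+2\delta}.$$
This implies $\|W(I-\Pi)\|_F^2\le4\delta\|W\|_q^2$. For $q=2$ this is Pythagoras' theorem. For $q=1$, Lemma 4 applied to $W=U\Sigma V^T$ with $J=I$ and $J'=\Pi$ gives $\|\Sigma^{1/2}V^T(I-\Pi)\|_F^2\le4\delta\|W\|_1$, and we multiply by $\sigma_1\le\|W\|_1$. Hence $b^2\|W(I-\Pi)\|^2\le8\delta K^2\to0$, which proves (5).

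By (3) and (5), with probability tending to one,
$$bSW(\mu_y+\xi)=S(\rho e_y+Q^T\xi)+o\big(\rho+\sqrt{\log K}\big)$$
uniformly over coordinates. The vector $Q^T\xi$ is standard Gaussian in $\mathbb R^K$. With probability tending to one, its maximum is at most $(1+o(1))\sqrt{2\log K}$ and its $y$-th entry is $o(\sqrt{\log K})$. This proves (i).

**Proof of (ii).** Since $W=WP$, we may replace $\mu_y$ by $P\mu_y$. For large $K$, Lemma 2 gives $\|P\mu_y\|^2\le\kappa^2\le(2-\eta/2)\log K$. Apply Lemma 3(i) to the decision regions with $t=(\log K)^{1/4}$. ∎

### A.4 Proof of Theorem 2

We prove a more general statement, which is also needed for Theorem 4.

**Lemma 7:** *Let $0<q\le2/3$ and $\Lambda\ge1$. Suppose that $W=WP$ and $\|W\|_q\le3\Lambda(K/b)r_0^{1/q-1}$. Suppose also that $W$ has margin at least $1$ at $(\bar x_y,y)$ for all but $\zeta K$ classes $y$. Then*
$$\mathrm{Acc}(W)\le\zeta+C\left(\frac{\Lambda^2\kappa^2}{K}\right)^{1/3}+2K^{-3/8}.$$

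**Proof:** Fix $\varepsilon\in(0,1]$ and put $r=\lceil576\Lambda^2r_0/\varepsilon^2\rceil$. Let $W=U\Sigma V^T$ be a compact SVD, with right singular vectors $V_i$. Let $\Pi$ project onto the $V_i$ with $i\le r$. Since $\sigma_{r+1}^q\le\|W\|_q^q/r$ and $1/q-1\ge1/2$,
$$T:=\sum_{i>r}\sigma_i\le r^{1-1/q}\|W\|_q\le\frac{3\Lambda K}b\sqrt{\frac{r_0}r}\le\frac{\varepsilon K}{8b}.$$

Put $a_y=P\mu_y$. Call $y$ *good* if it satisfies the margin assumption and the five inequalities
$$\sum_{i>r}\sigma_iU_{yi}^2\le\frac T{\varepsilon K},\qquad \sum_{i>r}\sigma_i\langle V_i,\bar x_y\rangle^2\le\frac{4b^2T}{\varepsilon K},\qquad \sum_{i>r}\sigma_i\langle V_i,a_y\rangle^2\le\frac{\kappa^2T}{\varepsilon K},$$
$$\|\Pi\bar x_y\|^2\le\frac{4b^2r}{\varepsilon K},\qquad \|\Pi a_y\|^2\le\frac{\kappa^2r}{\varepsilon K}.$$
In each inequality, the average of the left side over $y$ is at most $\varepsilon$ times the right side. By Markov's inequality, all but $(\zeta+5\varepsilon)K$ classes are good.

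For good $c$ and $y$, Cauchy–Schwarz gives
$$|\langle w_c,(I-\Pi)\bar x_y\rangle|\le\frac14,\qquad |\langle w_c,(I-\Pi)a_y\rangle|\le\frac\kappa{8b}.$$
If also $c\ne y$, it follows that
$$\langle w_y-w_c,\Pi\bar x_y\rangle\ge\frac12,\qquad \langle w_y-w_c,(I-\Pi)a_y\rangle\le\frac\kappa{4b}.$$
So the signal outside the leading subspace helps class $y$ no more than a small step along $\Pi\bar x_y$ would. To use this, define
$$a_y'=\Pi a_y+\frac\kappa{2b}\Pi\bar x_y .$$
For all good $c\ne y$,
$$\langle w_y-w_c,a_y'\rangle\ge\langle w_y-w_c,a_y\rangle=\langle w_y-w_c,\mu_y\rangle,$$
while
$$\|a_y'\|^2\le\frac{4\kappa^2r}{\varepsilon K}\le\frac{C\Lambda^2\kappa^2\log K}{\varepsilon^3K}.$$

For good $y$, let $\mathcal C_y$ be the set of $x$ with $\langle w_y-w_c,x\rangle>0$ for all good $c\ne y$. These sets are disjoint. If $\mu_y+\xi$ is classified correctly, then $a_y'+\xi\in\mathcal C_y$.

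Choose $\varepsilon$ to be a large constant times $(\Lambda^2\kappa^2/K)^{1/3}$, so that $\|a_y'\|^2\le\frac14\log K$. If this value exceeds $1$, the lemma is trivial. Otherwise Lemma 3(i) completes the proof. ∎

By (4), Lemma 7 applies to a maximum-margin network with $\Lambda=1$ and $\zeta=0$. We may assume $\rho^2\le K$. Then Lemma 2(iii) gives $\kappa^2/K\le C\rho/\sqrt K$, and Theorem 2 follows. ∎

### A.5 Proof of Theorem 3

In this section put $\Lambda=2r_0^{1/q-1}$. For fixed $L$ it is $O((\log K)^{L/2-1})$.

**Lemma 8:** *For fixed $L\ge3$ and large $K$, we have $\nu_K\le(1+C\Lambda^4/K)\,\nu_{K-1}$.*

**Proof:** Put $k=K-1$. Let $Z=U\Sigma V^T$ attain $\nu_k$, and let $F=\nu_k^q$. Define
$$p_c=\sum_i\sigma_i^qU_{ci}^2,\qquad p_c'=\sum_i\sigma_i^qV_{ci}^2 .$$
Both families sum to $F$, so at least $k/2$ classes have $p_c,p_c'\le4F/k$. Call these classes *typical*. For typical $c$ and $y$, Lemma 5 gives
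$$|Z_{cy}|\le\sigma_1^{1-q}\sqrt{p_cp_y'}\le4\nu_k/k\le4\Lambda .$$
Put $B=8\Lambda$ and $t=1/(4B)$. Fix a typical class $y$. By the pigeonhole principle there are two further typical classes $c_1\ne c_2$ with
$$|Z_{c_1y}-Z_{c_2y}|\le4B/k\le t/2,$$
where the last step holds for large $K$.

We split $y$ into two classes $y_1,y_2$ by forming the $K\times K$ matrix $Z'=JZJ'$, defined as follows.

- Row $y_i$ of $J$ is $(1-t)e_y^T+te_{c_i}^T$. Every other row $c$ is $e_c^T$.
- Column $y_i$ of $J'$ is $2t^{-2}(e_y+te_{c_i})$, and column $c_i$ is $2e_{c_i}$. Every other column $c$ is $e_c$.

We check that $Z'$ is separating. In a column $c\notin\{y_1,y_2,c_1,c_2\}$, each new entry is a convex combination of old off-diagonal entries, so the margin is still at least $1$. In column $c_i$ the margin is at least $2(1-t)\ge1$.

For column $y_1$, put $z=Ze_y+tZe_{c_1}$ and omit the factor $2t^{-2}$. The diagonal entry is
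$$(1-t)z_y+tz_{c_1}\ge Z_{yy}+tZ_{c_1c_1}-2tB .$$
Every old row $c\ne y$ has $z_c\le Z_{yy}-1+tZ_{c_1c_1}$, so it trails by at least $1-2tB=1/2$. Row $y_2$ trails by
$$t(z_{c_1}-z_{c_2})\ge t(t-t/2)=t^2/2 .$$
Restoring the factor gives margin at least $1$. Column $y_2$ is symmetric.

Only typical classes enter the modified rows and columns. Therefore
$$\|JU\Sigma^{q/2}\|_F^2\le F\Big(1+\frac8k\Big),\qquad \|\Sigma^{q/2}V^TJ'\|_F^2\le F\Big(1+\frac{C}{t^4k}\Big).$$
Lemma 4 gives the result. ∎

Now let $W=U\Sigma V^T$ be a maximum-margin network, and define $F=\|W\|_q^q$ and $p_c=\sum_i\sigma_i^qU_{ci}^2$ from its SVD. Let $W_{-c}$ be $W$ with row $c$ deleted. Deleting row and column $c$ from $W\bar X$ leaves a separating matrix. By Lemma 4 and (4),
$$\frac{\nu_{K-1}}{\|\bar X\|}\le\|W_{-c}\|_q\le\|W\|_q\sqrt{1-p_c/F}\le\nu_K\|A\|\sqrt{1-p_c/F}.$$
Lemma 8 and $\|A\|\|\bar X\|\le1+2\delta\le 1+C/K$ now give $p_c/F\le C\Lambda^4/K$. Thus, for every class $c$,
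$$b^2\|w_c\|^2\le b^2\sigma_1^{2-q}p_c\le b^2\|W\|_q^2\,\frac{p_c}F\le CK\Lambda^6 .$$

Multiply (3) by $b$. The first term has margin at least $\rho$. With probability at least $1-2/K$, every coordinate of the second term has absolute value at most
$$C\sqrt K\,\Lambda^3\big(\|E\|+\sqrt{\log K}\big).$$
This is $o(\rho)$, because $\|E\|\le16\sqrt\rho/K$ and $\Lambda^6\log K=O((\log K)^{3L-5})$. Hence $\mathrm{Acc}(W)\to1$. ∎

### A.6 Proof of Theorem 4

Since $d\ge Kn$, Lemma 2 gives $\kappa^2\le C(1+\rho^2)\le CK^a$. Let $W^*$ be a maximum-margin network, so that $\mathrm{CE}(tW^*)\le Ke^{-t}$ for $t>0$. Let $W$ minimize (1), and put $\varepsilon=\mathrm{CE}(W)$ and $\varepsilon_0=1/\log K$. None of the estimates below depends on $\lambda$.

**Case 1: $\varepsilon\le\varepsilon_0$.** Comparing $W$ with $\log(K/\varepsilon)W^*$ gives $\|W\|_q\le\log(K/\varepsilon)\|W^*\|_q$.

The loss is convex in the input, so its average over the points $(\bar x_y,y)$ is at most $\varepsilon$. All but $\sqrt\varepsilon K$ of these points have loss at most $\sqrt\varepsilon$. For large $K$, they then have margin at least $\gamma=\frac14\log(1/\varepsilon)$.

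Lemma 7 applies to $W/\gamma$ with $\zeta=\sqrt{\varepsilon_0}$ and $\Lambda=8\log K$. Since $a<1$, the accuracy tends to zero.

**Case 2: $\varepsilon>\varepsilon_0$.** We may assume $W\ne0$. Put $t=\log(2K/\varepsilon_0)$ and $\omega=t\|W^*\|_q$. By (4), $b\omega\le K^{1+o(1)}$. Comparing $W$ with $tW^*$ gives
$$\varepsilon_0+\lambda L\|W\|_q^q\le\varepsilon_0/2+\lambda L\omega^q .$$
Hence $\|W\|_q\le\omega$ and $\lambda L\ge\varepsilon_0/(2\omega^q)$.

Let $\sigma$ be the smallest positive singular value of $W$, and vary it while keeping all singular vectors fixed. The Hessian of the cross-entropy in the logits has norm at most $1$. The second derivative of CE along this path is therefore at most $\|X\|^2/n\le2b^2/K$. Second-order optimality gives
$$\lambda Lq(1-q)\sigma^{q-2}\le2b^2/K .$$
Combining these bounds,
$$(\omega/\sigma)^{2-q}\le\frac{4b^2\omega^2}{q(1-q)\varepsilon_0K}\le K^{1+o(1)} .$$
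Since $q/(2-q)=1/(L-1)$, we obtain $\mathrm{rank}(W)\le(\omega/\sigma)^q\le K^{1/(L-1)+o(1)}$. As $a+1/(L-1)<1$, Lemma 3(ii) shows that the accuracy tends to zero. ∎

### A.7 Proof of Theorem 5

**The rank.** We use the circle construction of [9] with equally spaced points:
$$Z_{cy}=\frac{\cos(2\pi(c-y)/K)}{1-\cos(2\pi/K)} .$$
This matrix is separating and has two nonzero singular values, each at most $K^3/16$. Comparison with $ZA$ gives
$$\|W\|_q^q\le2(K^3/b)^q . \tag{6}$$
Lemma 6, with $g$ the identity, now yields
$$\mathrm{rank}(W)\le\big(2\,(2K^3\sqrt m)^q\big)^{1/(1-q)}<3$$
when $L\ge C\log n$. A rank-one matrix can strictly prefer at most two classes, so the rank is exactly two. Let $\Pi$ project onto the row space of $W$.

**The bound on accuracy.** In this plane the decision regions are sectors, with angles $\varphi_y$ summing to $2\pi$. In polar coordinates, a sector of angle $\varphi$ has $N(a,I_2)$-probability at most
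$$\frac\varphi{2\pi}\sup_{|s|\le\|a\|}\int_0^\infty ue^{-(u-s)^2/2}\,du\le\varphi\,(1+\|a\|).$$
The average of $\|\Pi\mu_y\|$ is at most $\kappa\sqrt{2/K}$. Using $\min\{1,s\}\le\sqrt s$ and Cauchy–Schwarz,
$$\mathrm{Acc}(W)\le\frac1K\sum_y\sqrt{\varphi_y(1+\|\Pi\mu_y\|)}\le\Big(\frac{2\pi}K\big(1+\kappa\sqrt{2/K}\big)\Big)^{1/2}.$$
The first inequality of the theorem follows from $\kappa\le2\rho+16\sqrt K$.

**The largest singular value.** We next show that $\sigma_1\le CK^3/b$. Put $s_i=b\sigma_i/K$ and $\chi=s_1/s_2$. By (6) and the AM–GM inequality, $s_1s_2\le K^4$.

With $W=U\Sigma V^T$, define
$$u_c=\sqrt K\,U^Te_c,\qquad v_y=\Sigma V^T\bar x_y/\sqrt K .$$
Then $\langle u_y-u_c,v_y\rangle\ge1$ for $c\ne y$. Averaged over classes, $u_{yi}^2$ equals $1$ and $v_{yi}^2$ is at most $2s_i^2$. So at least $K/2$ classes satisfy $|u_{yi}|\le4$ and $|v_{yi}|\le4s_i$ for $i=1,2$. We count these classes.

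First, $s_2\ge1/64$. Otherwise the second coordinate would contribute at most $1/4$ to each of their logits, and the first coordinate alone would separate at least three classes.

Consider a group of these classes on which one coordinate $v_{yi}$ is nonzero, has a fixed sign, and has absolute value at most $\alpha$. Let $j$ be the other coordinate, and suppose that $t_y=v_{yj}/|v_{yi}|$ lies in $[-\theta,\theta]$. For two members $y,y'$, divide their mutual margin inequalities by $|v_{yi}|$ and $|v_{y'i}|$ respectively, and add them. Coordinate $i$ cancels, leaving
$$(t_y-t_{y'})(u_{yj}-u_{y'j})\ge2/\alpha .$$
Sorting the group by $t_y$ therefore also sorts it by $u_{yj}$. Take square roots, sum over consecutive members and apply Cauchy–Schwarz. This shows that the group has at most $1+\sqrt{8\alpha\theta}$ members.

We form the groups as follows.

- Classes with $|v_{y1}|\le4s_2$ are grouped by their coordinate of larger absolute value and its sign. This gives four groups, with $\alpha=4s_2$ and $\theta=1$.
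- The remaining classes are grouped by the sign of $v_{y1}$ and by the integer $k$ with $2^{k+1}s_2<|v_{y1}|\le2^{k+2}s_2$. Here $1\le k\le\lceil\log_2\chi\rceil$, $\alpha=2^{k+2}s_2$ and $\theta=2^{1-k}$.

Each group has at most $1+8\sqrt{s_2}\le16\sqrt{s_2}$ members. Since $s_2\le K^2\chi^{-1/2}$,
$$K/2\le16\,(6+2\log_2\chi)\,K\chi^{-1/4}.$$
Hence $\chi\le C$, and $s_1\le\sqrt\chi\,K^2\le CK^2$. This is the claimed bound on $\sigma_1$.

**The bound on error.** Each row $w_c$ is the unique maximizer of a linear functional, so the rows are the vertices of a convex polygon. A class wins whenever it strictly beats its two neighbors on this polygon.

Fix $\varepsilon>0$. At most $\varepsilon K$ rows have norm above $R=\sigma_1\sqrt{2/(\varepsilon K)}$. The edges whose endpoints both have norm at most $R$ belong to a convex polygon inside a disc of radius $R$, so their total length is at most $2\pi R$. At most $\varepsilon K$ of them are longer than
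$$\frac{2\pi R}{\varepsilon K}\le\frac{CK^{3/2}}{\varepsilon^{3/2}b}.$$
For all but $5\varepsilon K$ classes, both incident edges are therefore at most this long.

By (3), a test point from such a class is classified correctly unless
$$\|\Pi(Ee_y+\xi)\|\ge\frac{\varepsilon^{3/2}\rho}{CK^{3/2}} .$$
Over $y$ and $\xi$, the left side has second moment at most $2\|E\|^2/K+2\le514$. Hence
$$1-\mathrm{Acc}(W)\le5\varepsilon+\frac{CK^3}{\varepsilon^3\rho^2}.$$
Taking $\varepsilon=(K^3/\rho^2)^{1/4}$ completes the proof. ∎

### A.8 Proof of Theorem 6

As in the shallow analysis of [3], we show that all Lagrange multipliers at $W_0=SA$ are positive. Let $\mathcal V=\{W:W=SWP\}$. The matrix $W_0$ has rank $K-1$, the largest possible in $\mathcal V$. The function $\|W\|_q^q$ is therefore smooth on $\mathcal V$ near $W_0$. Its gradient at $W_0$ is $q(W_0W_0^T)^{q/2-1}W_0$, where the power is taken on $1_K^\perp$.

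Since $W_0=SYG^{-1}X^T$, this gradient is a positive multiple of $\Gamma X^T$, with
$$\Gamma=(b^2W_0W_0^T)^{q/2-1}\,S\,(mb^2YG^{-1}).$$
By Lemma 2(ii), the first factor is $S+O(\delta)$, uniformly in $q\in(0,2]$.

By Lemma 2(i), $G^{-1}=G_0^{-1/2}(I+O(\delta))G_0^{-1/2}$. We also have $YG_0^{-1/2}=Y/\sqrt{mb^2}$, $\|G_0^{-1/2}\|\le d^{-1/2}$ and $mb^2\le2d$. Hence $mb^2YG^{-1}=Y+O(\delta\sqrt m)$, and so
$$\Gamma=SY+O(\delta\sqrt m)$$
in operator norm.

Let $y_j$ be the label of sample $j$. For $c\ne y_j$ we have $(SY)_{cj}=-1/K$, while $K\delta\sqrt m=8\sqrt{Kn^2/d}$. For sufficiently large $C$ it follows that $\Gamma_{cj}<0$ whenever $c\ne y_j$. The columns of $\Gamma$ also sum to zero.

Every margin constraint is tight at $W_0$. If $W_0+\Delta\in\mathcal V$ is feasible, then $N_{cj}=(\Delta X)_{y_jj}-(\Delta X)_{cj}\ge0$, and
$$\langle\Gamma X^T,\Delta\rangle=\sum_j\sum_{c\ne y_j}(-\Gamma_{cj})N_{cj}.$$
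The linear map $\Delta\mapsto N$ is injective on $\mathcal V$, so this sum is at least a positive constant times $\|\Delta\|_F$. Thus $W_0$ is a strict local minimizer among feasible matrices in $\mathcal V$.

Finally, take a feasible network near a minimum-norm factorization of $W_0$, with product $W$. Then $SWP$ is feasible and close to $W_0$. The cost of the network is at least $L\|SWP\|_q^q\ge L\|W_0\|_q^q$. ∎

### A.9 Proof of Theorem 7

Put $q=2/\ell$ and $W=W_\ell\cdots W_1$, and write $f(x)=g(Wx)$. The map $g$ is positively homogeneous and $\beta$-Lipschitz, with $\beta=\prod_{l>\ell}\|W_l\|_F$. With $g$ held fixed, the proof of Lemma 1 shows that $W$ minimizes $\|W\|_q$ under the margin constraints and that $W=WP$.

Rescaling the layers by positive factors with product one does not change $f$. By the AM–GM inequality, a solution of (2) therefore also minimizes $\prod_l\|W_l\|_F$ among feasible networks. By Hölder's inequality, this product is at least $\beta\|W\|_q$.

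We bound the product with an explicit network. Take $R\in\{\pm1\}^{r_0\times K}$ from Lemma 5, and let $R'$ be $R$ stacked on top of $-R$. Choose the linear layers to be a minimum-norm factorization of $R'A$. Choose the intermediate ReLU layers to be identities of size $2r_0$, and the last layer to be $(2/r_0)R'^T$. For large $K$ we have $2r_0\le K$, so this fits within the given widths.

On class $y$ this network outputs $(2/r_0)R^TRe_y$, so it is feasible. Its product of Frobenius norms is at most $K^{1+o(1)}/b$. Hence $\beta\|W\|_q\le K^{1+o(1)}/b$.

Since $K\sqrt m\le n$, Lemma 6 gives
$$\mathrm{rank}(W)\le n^{2/(\ell-2)}K^{o(1)} .$$
Also $\kappa^2\le C(1+\rho^2)$, because $d\ge Kn$. Lemma 3(ii) now yields $\mathrm{Acc}(f)\le K^{-\eta+o(1)}+2K^{-3/8}\to0$. ∎
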